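# Sharp Envelope Bounds for Exact Sampling from the Student's t Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marchev and Hobert (2008) gave a rejection sampler for the posterior of the $d$-dimensional Student's $t$ model. It needs an upper bound on a ratio of the latent weights. We study the smallest such bound, $B^*$, for $n$ observations not contained in a hyperplane. For $d=1$ we prove their conjectured formula for $B^*$ for all $n$; it was known for $n\le 3$. In every dimension we compare $B^*$ with the largest of $n$ constants, each given by a concave maximization centred at one observation. The worst-case ratio is $1$ for $d=1$ and asymptotically $n^2/e^2$ for $d=2$. For fixed $d\ge3$ it grows exponentially in $n$, with base between $d-1$ and $d+1$. We also give a closed-form bound that is strictly smaller than theirs for all data in general position with $n\ge d+2$. Finally, for fixed $d$, we determine $B^*$ within a factor $e^{\varepsilon}$ from a number of concave maximizations that is polynomial in $n$ and $1/\varepsilon$.

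*Some key words and phrases:* Accept-reject, Brascamp–Lieb constant, Student's t model.

## 1 Introduction

A standard model for heavy tailed observations $y_1,\dots,y_n\in\mathbb R^d$ is

$$
y_i\mid\mu,\Sigma\overset{\text{iid}}{\sim}t_d(\nu,\mu,\Sigma),\qquad \pi(\mu,\Sigma)\propto|\Sigma|^{-\frac{d+1}{2}},\tag{1}
$$

with known degrees of freedom $\nu>0$. Throughout, we assume that the observations do not all lie in one hyperplane, so that $n\ge d+1$. They are in *general position* if no $d+1$ of them lie in a hyperplane. This stronger condition is assumed only where stated.

The posterior under (1) is usually explored with Markov chains; see Geweke (1993), Meng and van Dyk (1999) and Marchev and Hobert (2004). Marchev and Hobert (2008), henceforth MH, showed that independent draws can be made by rejection sampling. Their main theorem supplies the envelope constant for data in general position. They noted that it is not sharp, conjectured the optimal constant for $d=1$, and proved the conjecture for $n=2,3$. Roy and Hobert (2010) treated exact sampling in the regression version of the model at the smallest admissible sample size, where no envelope is needed. We know of no later improvement of the MH bound and no proof of the conjecture.

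In this paper we prove the conjecture and improve the bound in every dimension. The conjecture says that the supremum of the ratio is approached by putting almost all the weight on one observation. We show that this can fail when $d\ge2$, and we measure the size of the failure. We then show how to approximate the optimal constant to any accuracy. Section 2 describes the sampler, Section 3 contains the inequalities, and Section 4 gives two examples. The sharpness results are proved in the appendix.

## 2 The Rejection Sampler and Its Envelope

Put $N=n-1$ and $r=n-d-1$, and let $\mathcal P=\{p\in(0,1)^n:\sum_ip_i=1\}$. For $p\in\mathcal P$ define

$$
\bar y_p=\sum_ip_iy_i,\qquad C(p)=\sum_ip_i(y_i-\bar y_p)(y_i-\bar y_p)^\top,\qquad R(p)=\frac{\prod_ip_i^d}{|C(p)|^{N}}.
$$

Write the $t$ distribution as a normal scale mixture with latent weights $q_1,\dots,q_n$, and let $q_\cdot=\sum_iq_i$. MH show that the posterior density of $q$ is proportional to $\sqrt{R(q/q_\cdot)}$ times a product of $\Gamma(\frac\nu2,\frac\nu2)$ densities. Given $q$, the parameters have a normal-inverse Wishart distribution. Hence any finite

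$$
B\ \ge\ B^*:=\sup_{p\in\mathcal P}R(p)
$$

yields an exact sampler:

1. Draw $q_1,\dots,q_n$ iid from $\Gamma(\frac\nu2,\frac\nu2)$ and, independently, $u\sim\mathrm U(0,1)$.
2. If $u^2B>R(q/q_\cdot)$, return to step 1.
3. Draw $(\mu,\Sigma)$ given $q$ and the data.

The acceptance probability is proportional to $B^{-1/2}$, so $B^*$ is the best choice.

Let $v_{jk}=y_j-y_k$. For a $d$-element set $T\subset\{1,\dots,n\}\setminus\{k\}$, let $\Delta_{k,T}$ be the absolute determinant of the vectors $v_{jk}$, $j\in T$. For data in general position put

$$
c_k=\prod_T\Delta_{k,T}^{\,2N/\binom Nd},\qquad \tilde B_k=\binom Nd^{-N}c_k^{-1}.
$$

For $n>2$, Theorem 1 of MH states that

$$
B^*\le B_{\rm MH}:=\Big(\sum_{k=1}^n\tilde B_k^{\,1/(d(n-2))}\Big)^{d(n-2)}.\tag{2}
$$

Their Conjecture 1 states that $B^*=\max_k\tilde B_k$ when $d=1$.

## 3 The Inequalities

For $\mu\in\mathbb R^d$ and $q\in(0,\infty)^n$, define the positive definite matrix

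$$
M_\mu(q)=\sum_iq_i(y_i-\mu)(y_i-\mu)^\top,
$$

and write $M_k$ for $M_{y_k}$. Our bounds are expressed through

$$
B_k=\sup_{q}\frac{\prod_{j\ne k}q_j^d}{|M_k(q)|^N}\in(0,\infty],\qquad B_{\max}=\max_kB_k.\tag{3}
$$

The ratio in (3) does not involve $q_k$ and is unchanged when $q$ is rescaled. By the Binet–Cauchy formula, $|M_\mu(q)|$ is a polynomial in $q$ with nonnegative coefficients. Its logarithm is therefore convex in $(\log q_1,\dots,\log q_n)$, and (3) is a concave maximization on the logarithmic scale.

Up to normalization, $B_k$ is a rank-one Brascamp–Lieb constant (Barthe, 1998). It is also the optimal value for Tyler's (1987) scatter estimator centred at $y_k$.

We need four lemmas. Let $\mathcal A$ be the set of positive definite $d\times d$ matrices with determinant one. The first part of Lemma 1 is a standard duality, and the second is a step in the proof of MH.

**Lemma 1.** *For each $k$,*

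$$
B_k=\Big(\frac dN\Big)^{dN}\sup_{A\in\mathcal A}\ \prod_{j\ne k}\big(v_{jk}^\top Av_{jk}\big)^{-d}.\tag{4}
$$

*For data in general position, $B_k\le\tilde B_k$, with equality if $d=1$.*

*Proof.* If some $v_{jk}=0$ with $j\neq k$, both sides of (4) are infinite. Otherwise, given $q$, take $A=|M_k(q)|^{1/d}M_k(q)^{-1}$. Then $\sum_{j\ne k}q_jv_{jk}^\top Av_{jk}=d|M_k(q)|^{1/d}$, and the arithmetic-geometric mean (AM–GM) inequality gives "$\le$" in (4). Conversely, given $A$, take $q_j=1/(v_{jk}^\top Av_{jk})$. Then $\operatorname{tr}(AM_k(q))=N$, so $|M_k(q)|\le(N/d)^d$, which gives "$\ge$".

Next, $|M_k(q)|=\sum_T\Delta_{k,T}^2\prod_{j\in T}q_j$, and each $j\ne k$ belongs to a fraction $d/N$ of the sets $T$. AM–GM gives $|M_k(q)|^N\ge\binom Nd^Nc_k\prod_{j\ne k}q_j^d$, so $B_k\le\tilde B_k$. Equality for $d=1$ follows from (4). ■

For $p\in\mathcal P$ put

$$
\delta_p(\mu)=(\mu-\bar y_p)^\top C(p)^{-1}(\mu-\bar y_p),\qquad h_k=p_k\{1+\delta_p(y_k)\}.
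$$

As in Kent and Tyler (1991), we lift the data to $x_i=(1,y_i^\top)^\top$. Let $G(p)=\sum_ip_ix_ix_i^\top$.

**Lemma 2.** *For $p\in\mathcal P$ we have $|G(p)|=|C(p)|$ and $h_k=p_kx_k^\top G(p)^{-1}x_k$. Also $0<h_k\le1$ and $\sum_kh_k=d+1$. Moreover,*

$$
|M_\mu(p)|=|C(p)|\{1+\delta_p(\mu)\},\tag{5}
$$

$$
R(p)=\frac{h_k^N}{p_k^{\,r}}\cdot\frac{\prod_{j\ne k}p_j^d}{|M_k(p)|^N}\ \le\ \frac{h_k^N}{p_k^{\,r}}\,B_k.\tag{6}
$$

*Proof.* The Schur complement of the upper left entry of $G(p)$ is $C(p)$, which gives the first two identities. Since $G(p)-p_kx_kx_k^\top$ is nonnegative definite, $h_k\le1$. Taking a trace gives $\sum_kh_k=d+1$.

Equation (5) follows from $M_\mu(p)=C(p)+(\mu-\bar y_p)(\mu-\bar y_p)^\top$. Taking $\mu=y_k$ in (5) and using $r=N-d$ gives (6). ■

The identity in (6) replaces a matrix inequality of MH, which produces $p_k^{-d(n-2)}$ in place of $h_k^Np_k^{-r}$.

The remaining two lemmas concern $P(z)=\prod_{j=1}^n(z-y_j)$, for distinct real or complex numbers $y_j$. Note that $|P'(y_k)|=\prod_{j\ne k}|y_j-y_k|$.

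**Lemma 3.** *If $n\ge3$ and the $y_j$ are real, then*

$$
|P(z)|>(\operatorname{Im}z)\min_k|P'(y_k)|\qquad\text{whenever }\operatorname{Im}z>0.
$$

*Proof.* Let $f(z)=\operatorname{Im}z/|P(z)|$ on the open upper half-plane. It tends to zero at infinity and at real points other than the $y_k$. Its upper limit at $y_k$ is at most $1/|P'(y_k)|$. If the lemma fails, $f$ therefore attains its supremum in the open half-plane. After a real translation and a dilation, we may assume that it does so at $z=\mathrm i$.

Write $y_j=-\tan\theta_j$ with $|\theta_j|<\pi/2$, and set

$$
a_j=\cos^2\theta_j,\qquad u_j=\frac{\mathrm i}{\mathrm i-y_j}=e^{\mathrm i\theta_j}\cos\theta_j,\qquad W=\sum_ju_j^2=\sum_ja_je^{2\mathrm i\theta_j}.
$$

For small complex $w$,

$$
\begin{aligned}
\log\frac{f(\mathrm i)}{f(\mathrm i+\mathrm iw)}&=\sum_j\log|1+u_jw|-\log(1+\operatorname{Re}w)\\
&=\operatorname{Re}\Big\{w\Big(\sum_ju_j-1\Big)\Big\}+\frac{|w|^2}4-\frac12\operatorname{Re}\Big\{w^2\Big(W-\frac12\Big)\Big\}+O(|w|^3).
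\end{aligned}
$$

The left side is nonnegative, so $\sum_ju_j=1$ and the quadratic part is nonnegative. Since $\operatorname{Re}u_j=a_j$, it follows that

$$
\sum_ja_j=1,\qquad \Big|W-\frac12\Big|\le\frac12.\tag{7}
$$

We show that these two conditions are incompatible.

By (7), $\operatorname{Re}W=\sum_ja_j(2a_j-1)\ge0$, so some $a_j$ is at least $1/2$, say $a_1$. Changing the signs of all the $\theta_j$ preserves (7), so we may assume $\theta:=\theta_1\in[0,\pi/4]$.

Because $n\ge3$, for $j\ge2$ we have $a_j<1-a_1=\sin^2\theta$. Thus $|\theta_j|>\pi/2-\theta$, and $2\theta_j\equiv\pi+\eta_j\pmod{2\pi}$ with $|\eta_j|<2\theta$. Now $2\theta<4\theta-\eta_j<6\theta\le2\pi-2\theta$, and so

$$
\cos(2\theta_j-4\theta)=-\cos(4\theta-\eta_j)>-\cos2\theta.
$$

Consequently,

$$
\operatorname{Re}\Big\{e^{-4\mathrm i\theta}\Big(W-\frac12\Big)\Big\}>a_1\cos2\theta-(1-a_1)\cos2\theta-\frac12\cos4\theta=\cos^22\theta-\frac12\cos4\theta=\frac12.
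$$

This contradicts (7). ■

**Lemma 4.** *If $n\ge2$, the $y_j$ are complex and $\sigma>0$, then*

$$
\sigma^2\min_k|P'(y_k)|^2\le n\Big(1-\frac1n\Big)^{n-1}\prod_j(\sigma^2+|y_j|^2).
$$

*Proof.* By continuity we may assume that no $y_j$ is zero. The expansion $1/P(z)=\sum_k1/\{P'(y_k)(z-y_k)\}$ at $z=0$ gives

$$
\min_k|P'(y_k)|\le\prod_j|y_j|\,\sum_k|y_k|^{-1}.
$$

With $\tan\theta_k=\sigma/|y_k|$, it follows that

$$
\frac{\sigma\min_k|P'(y_k)|}{\prod_j(\sigma^2+|y_j|^2)^{1/2}}\le g(\theta):=\sum_k\sin\theta_k\prod_{j\ne k}\cos\theta_j.
$$

The maximum of $g$ on $[0,\pi/2]^n$ is known in another context (Wei and Goldbart, 2003); here is a short derivation. As a function of any two angles, $g$ has the form $a\sin(\theta_j+\theta_k)+b\cos\theta_j\cos\theta_k$ with $a,b\ge0$. Replacing both angles by their mean therefore does not decrease $g$. Hence a maximizer with the least value of $\sum_j\theta_j^2$ has all angles equal. Finally, $n^2\sin^2\theta\cos^{2n-2}\theta$ is largest at $\sin^2\theta=1/n$, where it equals $n(1-1/n)^{n-1}$. ■

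We can now state the main result. Let $B_{(1)}\ge\dots\ge B_{(n)}$ be the ordered values of the $B_k$.

**Theorem 1.** *Suppose that $y_1,\dots,y_n\in\mathbb R^d$ do not all lie in a hyperplane. Then $B^*\ge B_{\max}$, and the following hold.*

*(a) If $d=1$, then $B^*=B_{\max}$.*

*(b) If $d=2$, then $B^*\le n^2(1-1/n)^{2(n-1)}B_{\max}$.*

*(c) For every $d$,*

$$
B^*\le\frac{(d+1)^{n-1}}{n^d}\,B_{\max}.
$$

*(d) For every $d$ and $n\ge d+2$,*

$$
B^*\le\Big(\sum_{i=1}^{d+1}B_{(i)}^{1/r}\Big)^{r}.
$$

*Proof.* By (5),

$$
R(p)\ge p_k^d\,\frac{\prod_{j\ne k}p_j^d}{|M_k(p)|^N}.
$$

Fix the ratios among the $p_j$, $j\ne k$, and let $p_k\to1$. The fraction does not change, and the ratios were arbitrary, so $B^*\ge B_k$. For the upper bounds we may assume $B_{\max}<\infty$. By (4), the observations are then distinct.

*Part (d).* Since $N/r\ge1$ and $h_k\le1$, (6) gives $p_kR(p)^{1/r}\le h_kB_k^{1/r}$. Sum over $k$. The $h_k$ lie in $[0,1]$ and add up to $d+1$, so the sum on the right is at most $\sum_{i=1}^{d+1}B_{(i)}^{1/r}$.

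*Part (c).* Applying (6) to an index with $p_k\ge1/n$ shows that $R\le n^rB_{\max}$. For $\epsilon>0$, the function $R(p)\prod_ip_i^\epsilon$ thus tends to zero at the boundary of $\mathcal P$, and it has a maximizer $p^\epsilon\in\mathcal P$. Its logarithm is

$$
(d+\epsilon)\sum_i\log p_i-N\log|G(p)|.
$$

By Lemma 2, the Lagrange equations at $p=p^\epsilon$ read $d+\epsilon-Nh_i=\lambda p_i$. Summing over $i$ gives $\lambda=n\epsilon-r$, so

$$
Nh_i=d+rp_i+\epsilon(1-np_i).
$$

Choose $k$ with $p_k\ge1/n$. Then $Nh_k\le d+rp_k$, and (6) yields

$$
R(p^\epsilon)\le\phi(p_k)B_{\max},\qquad\text{where }\ \phi(t)=\frac{(d+rt)^N}{N^Nt^r}.
$$

On $(0,1]$ we have $\phi'(t)/\phi(t)=rd(t-1)/\{t(d+rt)\}\le0$. Also $nd+r=N(d+1)$. Therefore

$$
\phi(p_k)\le\phi(1/n)=\frac{(d+1)^N}{n^d}.
$$

For any $p\in\mathcal P$ we conclude that $R(p)\prod_ip_i^\epsilon\le R(p^\epsilon)\le(d+1)^Nn^{-d}B_{\max}$. Now let $\epsilon\to0$.

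*Parts (a) and (b).* The case $n=2$ follows from (c), so let $n\ge3$. Fix $p\in\mathcal P$. An invertible affine map of the data multiplies $R(p)$ and all the $B_k$ by the same factor. We may thus assume $\bar y_p=0$ and $C(p)=I$.

Put $\sigma^2=d/N$. Then $\sum_ip_i(\sigma^2+\|y_i\|^2)=\sigma^2+d=n\sigma^2$, and AM–GM gives

$$
R(p)^{1/d}=\prod_ip_i\le\frac{\sigma^{2n}}{\prod_i(\sigma^2+\|y_i\|^2)}.
$$

Taking $A=I$ in (4) gives $B_{\max}^{1/d}\ge\sigma^{2N}/\min_k\prod_{j\ne k}\|v_{jk}\|^2$. Hence

$$
\Big(\frac{R(p)}{B_{\max}}\Big)^{1/d}\le\frac{\sigma^2\min_k\prod_{j\ne k}\|v_{jk}\|^2}{\prod_i(\sigma^2+\|y_i\|^2)}.
$$

For $d=1$ the denominator is $|P(\mathrm i\sigma)|^2$, and the right side is less than $1$ by Lemma 3. For $d=2$, identify $\mathbb R^2$ with $\mathbb C$ and apply Lemma 4. ■

Part (a) and Equation (4) prove the conjecture of MH.

**Corollary 1.** *For $n\ge2$ distinct real numbers $y_1,\dots,y_n$,*

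$$
\sup_{p\in\mathcal P}\frac{\prod_ip_i}{\{\sum_ip_i(y_i-\bar y_p)^2\}^{n-1}}=\Big\{(n-1)^{n-1}\min_k\prod_{j\ne k}(y_j-y_k)^2\Big\}^{-1}.
$$

In higher dimensions, (2) can be improved with no numerical optimization. Let $\tilde B_{(1)}\ge\dots\ge\tilde B_{(n)}$ be the ordered values of the $\tilde B_k$.

**Corollary 2.** *For data in general position with $n\ge d+2$,*

$$
B^*\le\Big(\sum_{i=1}^{d+1}\tilde B_{(i)}^{1/r}\Big)^r<B_{\rm MH}.
$$

*Proof.* The first inequality follows from Theorem 1(d) and Lemma 1. For the second, adding the omitted positive terms strictly increases the sum. Furthermore, $(\sum_k\tilde B_k^{1/s})^s$ is nondecreasing in $s>0$, and $d(n-2)-r=(d-1)(n-1)\ge0$. ■

The constants in Theorem 1 leave little room for improvement. Let $\kappa_{n,d}$ be the supremum of $B^*/B_{\max}$ over all data sets that do not lie in a hyperplane and have $B_{\max}<\infty$. By Theorem 1(a), $\kappa_{n,1}=1$.

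**Theorem 2.**

*(a) If $t\ge2$ is an integer, $n=4^t$ and $d=\frac12\{4^t+(-2)^t\}-1$, then $\kappa_{n,d}=(d+1)^{n-1}/n^d$.*

*(b) As $n\to\infty$, $\kappa_{n,2}\sim n^2/e^2$.*

*(c) For each fixed $d\ge3$,*

$$
d-1\le\liminf_{n\to\infty}\kappa_{n,d}^{1/n}\le\limsup_{n\to\infty}\kappa_{n,d}^{1/n}\le d+1.
$$

*Proof.* The upper bounds come from Theorem 1. The data sets giving the lower bounds are constructed in the appendix. ■

The gap in Theorem 2 can be closed by allowing centres other than the observations. Define

$$
B(\mu)=\sup_{p\in\mathcal P}\frac{\prod_ip_i^d}{|M_\mu(p)|^N}=\sup_{q\in(0,\infty)^n}\frac{\prod_iq_i^d}{q_\cdot^{\,d}\,|M_\mu(q)|^N}.
$$

Since $\log q_\cdot$ is convex in $(\log q_1,\dots,\log q_n)$, this is again a concave maximization on the logarithmic scale.

Let $\mathcal M_m$ be the set of averages of $m$ observations, with repetition allowed, in which at most $d+1$ different indices appear. It has at most $\binom n{d+1}\binom{m+d}{d}$ elements.

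**Theorem 3.** *Under the assumption of Theorem 1, for every integer $m\ge1$,*

$$
\max_{\mu\in\mathcal M_m}B(\mu)\ \le\ B^*\ \le\ \Big(1+\frac dm\Big)^{n-1}\max_{\mu\in\mathcal M_m}B(\mu).
$$

*Proof.* By (5), $B(\mu)\le B^*$ and $R(p)\le\{1+\delta_p(\mu)\}^NB(\mu)$. It suffices to find, for each $p\in\mathcal P$, a point $\mu\in\mathcal M_m$ with $\delta_p(\mu)\le d/m$.

Minimize $\sum_i\lambda_i\delta_p(y_i)$ over the polytope

$$
\Big\{\lambda\in[0,\infty)^n:\ \sum_i\lambda_i=1,\ \sum_i\lambda_iy_i=\bar y_p\Big\}.
$$

The point $\lambda=p$ is feasible and has value $d$. There are $d+1$ equality constraints, so some minimizer $\lambda$ has at most $d+1$ nonzero coordinates.

We finish with Maurey's sampling argument (Pisier, 1981). Let $\hat\mu$ be the average of $m$ independent draws from the distribution with mass $\lambda_i$ at $y_i$. Then $\hat\mu\in\mathcal M_m$. Each draw has mean $\bar y_p$, so

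$$
E\,\delta_p(\hat\mu)=\frac1m\sum_i\lambda_i\delta_p(y_i)\le\frac dm.
$$

Some value of $\hat\mu$ therefore has the required property. ■

For $0<\varepsilon\le1$, take $m=\lceil dN/\varepsilon\rceil$. The upper bound in Theorem 3 then lies in $[B^*,e^\varepsilon B^*]$. When $B^*<\infty$, it gives an acceptance probability at least $e^{-\varepsilon/2}$ times the best possible with this candidate. For fixed $d$ it involves $O(n^{2d+1}\varepsilon^{-d})$ concave maximizations. If these are solved numerically, upper bounds on their values must be used to keep the sampler exact.

## 4 Some Examples

**Example 1.** MH consider the univariate data

$$
(-1.449605,\ -0.996631,\ 0.228872,\ 0.068414,\ -0.126978,\ -0.563358,\ 0.766889).
$$

The minimum in Corollary 1 occurs at $0.068414$, and direct evaluation gives $B_{\rm MH}/B^*\approx751$. For every $\nu$, the acceptance probability is thus multiplied by about $27.4$. For $\nu=5$, MH report simulated rates of $0.00131$ with their proved bound and $0.0384$ with their conjectured one. Corollary 1 shows that the second sampler is exact and that its constant is optimal.

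**Example 2.** The gain can be superexponential in $n$ in every dimension. Let $y_i=(i,i^2,\dots,i^d)^\top$ with $n\ge d+2$. Then $\Delta_{k,T}$ is the product of the distances between the elements of $T\cup\{k\}$.

A pair containing $k$ occurs for a fraction $d/N$ of the sets $T$. Any other pair occurs for a fraction $d(d-1)/\{N(N-1)\}$. Thus, as a function of $k$,

$$
c_k\propto\{(k-1)!\,(n-k)!\}^{2\beta},\qquad\beta=d-\frac{d(d-1)}{N-1}\in[0,d].
$$

Since $1\le\binom N{k-1}\le2^N$, we get $\max_k\tilde B_k\le4^{dN}\min_k\tilde B_k$.

Now $B_{\rm MH}\ge n^{d(n-2)}\min_k\tilde B_k$, while the bound in Corollary 2 is at most $(d+1)^r\max_k\tilde B_k$. The new bound therefore multiplies the acceptance probability by at least

$$
n^{d(n-2)/2}\,2^{-d(n-1)}\,(d+1)^{-(n-d-1)/2}.
$$

## 5 Concluding Remarks

The optimal envelope constant for the sampler of MH is now explicit in one dimension. In higher dimensions it can be approximated arbitrarily well, and Theorem 2 shows how much can be lost by using only the observations as centres. We have not found a closed form for $B^*$ when $d\ge2$, or the exact growth rate in Theorem 2(c). Our results concern the Gamma candidate of Section 2, and they do not assert that its acceptance probability stays bounded away from zero as $n$ grows.

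## Appendix

We prove the lower bounds in Theorem 2. Let $p^0=(1/n,\dots,1/n)$.

**Part (a).** We use the classical equiangular vectors that arise from symmetric Hadamard matrices with constant diagonal (see Goethals and Seidel, 1970). These data are not claimed to be in general position.

Let $J_n$ be the $n\times n$ matrix of ones, and let $S$ be the $t$-fold Kronecker power of $J_4-2I_4$. Then $S$ is symmetric with entries $\pm1$, diagonal entries $(-1)^t$ and row sums $\sqrt n$, and $S^2=nI$. Thus $H=\frac12(I+S/\sqrt n)$ is an orthogonal projection that fixes the vector of ones. It has rank $d+1$ and constant diagonal $(d+1)/n$.

It follows that $H-J_n/n$ is an orthogonal projection of rank $d$. So there are $y_1,\dots,y_n\in\mathbb R^d$ with

$$
1+y_j^\top y_k=nH_{jk},\qquad\bar y_{p^0}=0,\qquad C(p^0)=I.
$$

In particular $\|y_k\|^2=d$ and $M_k(p^0)=I+y_ky_k^\top$. For $j\ne k$,

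$$
v_{jk}^\top M_k(p^0)^{-1}v_{jk}=\|v_{jk}\|^2-\frac{(v_{jk}^\top y_k)^2}{d+1}=d+1-\frac{(1+y_j^\top y_k)^2}{d+1}=d+1-\frac n{4(d+1)}.
$$

The $N$ numbers $p_j^0\,v_{jk}^\top M_k(p^0)^{-1}v_{jk}$ are therefore equal. They add up to $d$, so each equals $d/N$. This says that $p^0$ is a stationary point of the concave problem (3), and hence it attains $B_k$.

The inequality in (6) is then an equality at $p^0$, with $h_k=(d+1)/n$. Thus $R(p^0)=(d+1)^Nn^{-d}B_k$ for every $k$. ■

**Part (b).** Take $y_j=\zeta^j\in\mathbb C$, where $\zeta=e^{2\pi\mathrm i/n}$. Then $C(p^0)=I/2$, so $R(p^0)=4^Nn^{-2n}$. By symmetry $B_{\max}=B_n$.

The vectors $v_j=\zeta^j-1$, $1\le j\le N$, satisfy $\prod_j|v_j|=n$ and $\bar v_j/v_j=-\zeta^{-j}$. The quadratic forms given by $A\in\mathcal A$ are the maps $v\mapsto|v+w\bar v|^2/(1-|w|^2)$ with $w\in\mathbb C$, $|w|<1$. Since $\prod_{j=1}^N(1-w\zeta^{-j})=(1-w^n)/(1-w)$, Equation (4) gives

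$$
B_{\max}=\Big(\frac2N\Big)^{2N}n^{-4}s_n^2,\qquad s_n=\sup_{|w|<1}\frac{(1-|w|^2)^N|1-w|^2}{|1-w^n|^2}.
$$

Taking $w=0$ shows that $s_n\ge1$. For $|w|\le1/2$ the fraction is at most

$$
e^{-N|w|^2+2|w|}(1-2^{-n})^{-2}\le e^{1/N}(1-2^{-n})^{-2}.
$$

For $|w|\ge1/2$, the inequality $|1-w^n|\ge1-|w|$ bounds it by

$$
(1-|w|^2)^{N-2}(1+|w|)^4\le16\,(3/4)^{N-2}.
$$

Hence $s_n\to1$, and

$$
\kappa_{n,2}\ge\frac{R(p^0)}{B_{\max}}=\frac{n^2(1-1/n)^{2N}}{s_n^2}\sim\frac{n^2}{e^2}.\qquad ■
$$

**Part (c).** Let $y_1,y_2,\dots$ be independent copies of a vector $Y$ that is uniform on the unit sphere of $\mathbb R^d$. They are almost surely in general position. For a unit vector $\xi$, define

$$
L=\inf_{A\in\mathcal A}E\log\{(Y-\xi)^\top A(Y-\xi)\},\qquad L_n=\min_{k\le n}\inf_{A\in\mathcal A}\frac1N\sum_{j\ne k}\log(v_{jk}^\top Av_{jk}).
$$

The number $L$ does not depend on $\xi$. By (4), $B_{\max}=(d/N)^{dN}e^{-dNL_n}$. Since $\operatorname{tr}C(p^0)\le1$, we have $|C(p^0)|\le d^{-d}$. Therefore

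$$
\kappa_{n,d}\ge\frac{R(p^0)}{B_{\max}}\ge n^{-d}\Big(\frac Nn\Big)^{dN}e^{dNL_n}\ge(en)^{-d}e^{dNL_n}.
$$

It remains to prove that $\liminf_nL_n\ge L$ almost surely and that $dL\ge\log(d-1)$.

*Step 1: the limit of $L_n$.* The law of $\log\|Y-\xi\|^2$ does not depend on $\xi$, and its moment generating function is finite near zero. Apply Chernoff's bound conditionally on $y_k$, take a union bound over $k$, and use the Borel–Cantelli lemma. This gives, almost surely,

$$
\max_{k\le n}\Big|\frac1N\sum_{j\ne k}\log\|v_{jk}\|^2-E\log\|Y-\xi\|^2\Big|\to0.\tag{8}
$$

Also, the empirical distribution of the data converges weakly to the law of $Y$ almost surely. Fix a realization in general position with both properties.

Choose $k_n$ and $A_n$ attaining $L_n$ to within $1/n$. Let $a_n\ge1$ be the largest eigenvalue of $A_n$, with unit eigenvector $f_n$. Pass to a subsequence on which $L_n$ tends to its lower limit, $y_{k_n}\to\xi$ and $f_n\to f$.

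The empirical distribution of the directions $w_j=v_{jk_n}/\|v_{jk_n}\|$ converges weakly to the law of $\omega=(Y-\xi)/\|Y-\xi\|$. Indeed, the maps that define the directions converge uniformly outside any neighbourhood of $\xi$, and $Y$ has no atom at $\xi$.

Since $\Pr(\omega^\top f=0)=0$, there is an $\eta\in(0,1)$ such that, for large $n$, a fraction at least $1-1/(2d)$ of the $w_j$ satisfy $|w_j^\top f_n|>\eta$. For these, $w_j^\top A_nw_j\ge a_n\eta^2$. For all $j$, $w_j^\top A_nw_j\ge a_n^{-(d-1)}$. Hence

$$
\frac1N\sum_{j\ne k_n}\log(w_j^\top A_nw_j)\ge\frac12\log a_n+2\log\eta.
$$

The left side is bounded above, by (8) and the inequality $L_n\le\log4$. So the $a_n$ are bounded, and on a further subsequence $A_n\to A\in\mathcal A$. The left side then converges to $E\log(\omega^\top A\omega)$. Together with (8), this proves $\liminf_nL_n\ge L$.

*Step 2: a formula for $L$.* Take $\xi=(1,0,\dots,0)^\top$, and put $b=(d-1)/2$. Then $U=(1-\xi^\top Y)/2$ has the $\mathrm{Beta}(b,b)$ distribution. For $\alpha>0$ let

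$$
Z=\operatorname{diag}(\alpha^{d-1},\alpha^{-1},\dots,\alpha^{-1})^{1/2}\,(Y-\xi),
$$

so that $\|Z\|^2=4U\{\alpha^{d-1}U+\alpha^{-1}(1-U)\}$.

The mean of $Z_1^2/\|Z\|^2$ is continuous in $\alpha$, with limits $0$ and $1$ as $\alpha\to0$ and $\alpha\to\infty$. Choose $\alpha$ so that it equals $1/d$. By symmetry in the other coordinates, $E(ZZ^\top/\|Z\|^2)=I/d$.

If $A\in\mathcal A$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $g_i$, concavity of the logarithm gives

$$
E\log\frac{Z^\top AZ}{\|Z\|^2}\ge\sum_iE\,\frac{(g_i^\top Z)^2}{\|Z\|^2}\log\lambda_i=\frac1d\sum_i\log\lambda_i=0.
$$

The diagonal matrix defining $Z$ has determinant one, so $L=E\log\|Z\|^2$.

*Step 3: a lower bound for $L$.* Put $V=2U/d\in(0,1)$. Concavity also gives

$$
\log\{\alpha^{d-1}U+\alpha^{-1}(1-U)\}\ge V\log\frac{\alpha^{d-1}U}{V}+(1-V)\log\frac{1-U}{\alpha(1-V)}.
$$

Since $EV=1/d$, the terms involving $\alpha$ cancel when we take expectations.

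Let $\psi$ be the digamma function, and put $D=-E\log\{4U(1-U)\}=\psi(b+\frac12)-\psi(b)$. Then $E\log(1-U)=-D/2-\log2$, and

$$
2E\{U\log(1-U)\}=\psi(b)-\psi(2b+1)=-\frac D2-\log2-\frac1{d-1}.
$$

Substituting,

$$
dL\ge\log d-\Big(d-\frac12\Big)D+\frac1{d-1}-d\,E\{(1-V)\log(1-V)\}.\tag{9}
$$

The integral representation of $\psi$ gives

$$
D=\int_0^\infty\frac{e^{-bs}}{1+e^{-s/2}}\,ds\le\int_0^\infty e^{-bs}\Big(\frac12+\frac s8\Big)ds=\frac1{d-1}+\frac1{2(d-1)^2}.
$$

Furthermore, for $0<v<1$,

$$
-(1-v)\log(1-v)=v-\sum_{l\ge2}\frac{v^l}{l(l-1)}\ge v-\frac{v^2}2-\frac{v^3}2,
$$

while $EV^2=(d+1)/d^3$ and $EV^3=(d+3)/d^4$. Inserting these estimates in (9) yields

$$
dL\ge\log d-\rho_d,\qquad\rho_d=\frac1{4(d-1)^2}+\frac1{2d}+\frac1{d^2}+\frac3{2d^3}.
$$

We have $\rho_3=19/48<\log(3/2)$. For $d\ge4$, the sequence $d\rho_d$ is decreasing and $4\rho_4<1$, so $\rho_d<1/d<\log\{d/(d-1)\}$. Hence $dL>\log(d-1)$ for all $d\ge3$. ■
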